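\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\def\bP{\mathbb P}\def\bE{\mathbb E}\def\bX{\mathbb X}
\def\mT{\mathcal T}\def\mE{\mathcal E}\def\eps{\varepsilon}\def\one{\mathbf 1}

\title{Locally Faithful Recalibration:\\
The Cost of Keeping Coverage Corrections Local}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Localized conformal prediction obtains its guarantee from one global adjustment, so a misfit anywhere can move the intervals everywhere. We study the cost of avoiding this. Given a model, any dissimilarity and any overlapping groups, we construct a one-pass rule that keeps or defers each interval of the model. For independent responses, a point around which the model is right is deferred with probability at most $\delta$. On every data set, the excess errors among the kept intervals of each group are bounded by an explicit functional of the dissimilarity matrix. When $\delta$ is polynomially small in the numbers of points and groups, this bound is optimal for every matrix and every group. It is tight among sequential rules up to a factor depending only on the coverage level and, for symmetric dissimilarities, among all rules up to one further logarithm. For symmetric dissimilarities, repeating the pass gives finite-sample distribution-free coverage on every group, with a pointwise error bound that needs regularity only around the test point. For marginal coverage, large $n$ and $\delta\le n^{-2}$, the minimax widening on a neighborhood graph with independence number $a$ is of order $\min\{1,\sqrt{a\log(1/\delta)/n}\}$.
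\end{abstract}

\section{Introduction}
Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n+1$, be i.i.d., with features in $\bX\subseteq\mathbb R^d$ and with $Y_{n+1}$ unobserved. Conformal prediction (CP) converts scores $V_i=V(Z_i)$ into a prediction interval (PI) satisfying
\begin{equation}\label{eq:goal}
\bP\{Y_{n+1}\in C(X_{n+1})\}\ge\alpha
\end{equation}
for every distribution \citep{vovk05}. Throughout, $\alpha\in(0,1)$ is the coverage level and $\beta=1-\alpha$.

Localized conformal prediction (LCP), introduced by \citet{guan}, thresholds the score at a quantile of the scores observed near $X_{n+1}$. Guan showed that the local $\alpha$-quantile can violate \eqref{eq:goal} badly. She restored validity by moving to a level $\tilde\alpha$ computed from the whole sample, and proved that $\tilde\alpha\to\alpha$ when the distribution is regular throughout the feature space. Regularity around the test point alone is not enough, as a variant of her counterexample shows.

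\begin{proposition}\label{prop:lcp}
Let $X=10$ with probability $1/2$. Otherwise let $X$ take the values $-1,0,1$ with probabilities proportional to $\beta,\alpha,\beta$. Let the score be uniform on $[1,2]$ when $X=\pm1$, and uniform on $[0,1]$ otherwise. For LCP with localizer $\one\{|x-x'|\le1\}$, the miscoverage at $X_{n+1}=10$ converges to $2\beta(1+\beta)/(3+\beta)\ne\beta$.
\end{proposition}

Half of the data lie at $x=10$, and the uncorrected local quantile is consistent there. The correction creates an error at this point in order to pay for errors made far away. This raises a general question. \emph{Can a model be recalibrated without distributional assumptions so that a point whose neighborhood is modeled correctly keeps its interval, whatever happens elsewhere? What does this cost?}

Existing methods do not settle the question. With one global threshold, the available bound at a point involves the average error of the model \citep{plassier}. Methods for overlapping groups \citep{barber,bastani,gibbs} can adjust a whole group because one part of it is misfit. Calibration within the cells of a partition \citep{vovk12,lei} does keep corrections local, and so does randomly localized conformal prediction (RLCP) with a compactly supported kernel \citep{hore}. The closest pointwise results we know are those of \citet{min} for LCP and RLCP and of \citet{conrad} for RLCP, under smoothness and density conditions. However, if these methods are to use only neighbors of the test point, their cells must consist of \emph{mutual} neighbors. Being a neighbor is not transitive. In high dimensions or in a network, a point can have thousands of neighbors while every set of mutual neighbors is tiny.

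We show that cells are unnecessary. Our contributions are the following.
\begin{itemize}
\item We give a one-pass rule that keeps or defers each interval of a model, for any dissimilarity and any groups. Under independence, it keeps a point with high probability if the model is right around it. On arbitrary data, its excess errors in a group $T$ are at most $5\Psi_L(T)$, for a functional $\Psi_L$ defined in \eqref{eq:psi} (Theorem~\ref{thm:upper}).
\item We prove a corresponding lower bound for every dissimilarity matrix and every group (Theorem~\ref{thm:lower}). At high confidence and fixed $\alpha$, it matches up to a constant for sequential rules. For symmetric dissimilarities it matches up to a logarithm for all rules.
\item For symmetric dissimilarities, we obtain a conformal procedure, locally faithful recalibration (LFR), with coverage at least $\alpha$ on every group (Theorem~\ref{thm:valid}). Its error at a point depends on the response distribution only through the misfit around that point (Theorem~\ref{thm:local}). For marginal coverage at high confidence, its remainder has the minimax order, which is determined by packing numbers (Theorem~\ref{thm:minimax}).
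\end{itemize}

We use three known ideas. Choosing a forecast so that a collection of bets cannot gain is defensive forecasting \citep{vts}. Independence numbers replace clique covers in a similar way for bandits with feedback graphs \citep{mannor,alon}. Our lower bounds use a change of measure in the style of \citet{brown}. All proofs are in Appendices~\ref{app:lem} and~\ref{app:proofs}.

\section{Keeping or deferring the intervals of a model}\label{sec:keep}
\subsection{Notations}
Fix $N$ points with known features, listed in a given order, and a PI for each of them. Let $b_i\in\{0,1\}$ indicate that the $i$th PI misses its response. Let $\mT$ be a family of nonempty subsets of $\{1,\ldots,N\}$, called groups. Groups may overlap, and may be much larger than neighborhoods.

Locality is described by a dissimilarity matrix $\rho_{ij}\in[0,1]$, with no triangle inequality required. We say that \emph{the model is right around $i$} if the $b_j$ are independent and
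\[
\bP(b_j=1)\le\beta+\rho_{ij}\qquad\text{for all }j\ne i.
\]
In the \emph{graph case}, $\rho_{ij}=0$ if $j$ is a neighbor of $i$ and $\rho_{ij}=1$ otherwise. The error probabilities of non-neighbors are then unrestricted. Taking $\rho$ proportional to a distance gives a Lipschitz condition imposed at the single point $i$.

A \emph{rule} outputs $k_i=1$ (keep) or $k_i=0$ (defer) as a possibly randomized function of $(b_j)_{j\ne i}$. It is \emph{sequential} if $k_i$ uses only $b_1,\ldots,b_{i-1}$. Its \emph{excess} on a set $T$ is
\[
\mE(T)=\max_{b\in\{0,1\}^N}\ \bE\sum_{i\in T}k_i(b_i-\beta),
\]
where the expectation is over the randomization. A deferred point is not counted as covered, so deferrals cannot hide undercoverage among the kept intervals.

\begin{definition}
A rule is \emph{$\delta$-faithful} if, for every $i$, we have $\bP(k_i=0)\le\delta$ whenever the model is right around $i$.
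\end{definition}

We always take $0<\delta\le1/16$, and write
\[
\ell=\log(1/\delta),\qquad L=\log\{(N+|\mT|)/\delta\}.
\]
For $t>0$, call $\eta\in[0,1]^N$ \emph{$t$-feasible} if $\sum_{j<i}(\eta_j-\rho_{ij})_+^2\le t$ for every $i$ with $\eta_i>0$. Define
\begin{equation}\label{eq:psi}
\Psi_t(T)=\max\Big\{\sum_i\eta_i:\ \eta\text{ is $t$-feasible and vanishes outside }T\Big\}.
\end{equation}
Think of $\eta_i$ as extra miscoverage at $i$. Then $\Psi_t(T)$ is the largest total that can be placed in $T$ while giving each affected point only about $t$ units of evidence against the model around it.

\subsection{A one-pass rule and its guarantee}
The rule maintains an account $M_T$ for each group and an account $W_i$ for each point. We state it for a general nominal miscoverage $\mu$, which is needed in Section~\ref{sec:lfr}.

\begin{algo}\label{alg:one}
The inputs are $\mu\in(0,1)$, $\delta$, $\rho$, $\mT$ and stakes $\lambda_T\in(0,1/2]$. Start with $M_T=W_i=1$ and $A_i=0$. For $j=1,\ldots,N$:
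\begin{enumerate}
\item If $W_j<\delta e^{A_j}$, set $k_j=0$ and move to the next point without reading $b_j$.
\item Otherwise set $k_j=1$. Let $\eta_j$ be the smallest $\eta\in[0,1-\mu]$ such that
\begin{equation}\label{eq:price}
\tfrac12\sum_{i>j}W_i(\eta-\rho_{ij})_+\ \ge\ \sum_{T\ni j}\lambda_TM_T,
\end{equation}
and let $\eta_j=1-\mu$ if there is none.
\item Read $b_j$. Put $z_j=b_j-\mu-\eta_j$ and $u_{ij}=\frac12(\eta_j-\rho_{ij})_+$. For all $T\ni j$ and $i>j$, update
\[
M_T\leftarrow M_T(1+\lambda_Tz_j),\qquad W_i\leftarrow W_i(1-u_{ij}z_j),\qquad A_i\leftarrow A_i+u_{ij}^2 .
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:one} with $\mu=\beta$ and $\lambda_T=\frac12\min\{1,\sqrt{L/|T|}\}$. The resulting rule is deterministic, sequential and $\delta$-faithful. For every $b\in\{0,1\}^N$,
\[
\sum_{i\in T}k_i(b_i-\beta)\le5\,\Psi_L(T)\qquad\text{for all }T\in\mT.
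\]
\end{theorem}

Here is the idea. The number $\mu+\eta_j$ is a forecast of $b_j$. The groups containing $j$ bet that it is too low. The later points close to $j$ bet that it is too high, and \eqref{eq:price} balances the two sides. Total capital therefore never grows. Since no group becomes rich, the forecasts account for the errors in each group. If the model is right around $i$, then the bets of $i$ are favorable, and $W_i\ge\delta e^{A_i}$ with high probability. But no point becomes rich either, so every kept point has $A_i\le L$. This is, up to a constant, the feasibility constraint in \eqref{eq:psi}.

Distant responses influence the size of the bets made by $i$, but they cannot make these bets unfavorable. The algorithm never computes $\Psi_L$. In the graph case, its running time is linear in the total number of points, edges and group memberships. In general, \eqref{eq:price} is piecewise linear in $\eta$ and is solved by sorting.

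\subsection{Optimality for every dissimilarity and every group}
\begin{theorem}\label{thm:lower}
Fix any $\rho$ and any nonempty $T\subseteq\{1,\ldots,N\}$.
\begin{enumerate}
\item[(i)] Every sequential $\delta$-faithful rule has $\mE(T)\ge\frac{\alpha\beta}{4}\Psi_\ell(T)$.
\item[(ii)] If $\rho$ is symmetric, every $\delta$-faithful rule has
$\mE(T)\ge\dfrac{\alpha\beta\,\Psi_\ell(T)}{32\lceil\log_2(2|T|)\rceil}$.
\end{enumerate}
\end{theorem}

If $\delta\le1/(N+|\mT|)$, then $L\le2\ell$ and $\Psi_L\le\sqrt2\,\Psi_\ell$. In this regime, one rule is within a factor $20\sqrt2/(\alpha\beta)$ of the best sequential rule on all groups at once, even if the competitor is tailored to a single group. The lower bounds use independent responses, so assuming independence would not reduce the cost.

The functional is controlled by packing numbers. For $r\ge0$, let $a_r(T)$ be the largest size of a set $I\subseteq T$ with $\rho_{ij}>r$ for all $j<i$ in $I$. Lemma~\ref{lem:psi} shows that, for every $r\geq0$,
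\begin{equation}\label{eq:pack}
\min\{|T|,\sqrt{t|T|}\}\ \le\ \Psi_t(T)\ \le\ r|T|+\sqrt{(t+1)\,a_r(T)\,|T|}.
\end{equation}
For an undirected graph, $a_0(T)$ is the independence number of the subgraph induced by $T$. The excess per point is then $O(\sqrt{a_0(T)L/|T|})$, even if the graph has no triangles.

\section{Sample-splitting LFR}\label{sec:lfr}
\subsection{Construction and coverage guarantee}
We now replace deferral by gradual widening. Let the score $V$ be fixed. For each $x$, let $G_x$ be a distribution function on $\mathbb R$ that models the score given $X=x$. Both are obtained from independent data, on which we condition. For example, $G_x$ may be a locally weighted empirical distribution as in LCP. Alternatively, $V$ may be a fitted probability integral transform and $G_x$ the uniform distribution. Write $Q(u;G)=\inf\{v:G(v)\ge u\}$.

From now on $\rho:\bX^2\to[0,1]$ is symmetric with $\rho(x,x)=0$, and $N=n+1$, $\rho_{ij}=\rho(X_i,X_j)$. Fix any family $\mathcal B$ of measurable subsets of $\bX$ that contains $\bX$. Let $\mT$ consist of the distinct nonempty sets $\{i\le N:X_i\in B\}$, $B\in\mathcal B$. Define
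\begin{equation}\label{eq:eps}
\eps_T=20\min_{r\ge0}\max\Big\{r,\sqrt{a_r(T)L/|T|}\Big\},\qquad \eps_i=\max_{T\ni i}\eps_T .
\end{equation}
These numbers depend only on the features.

\begin{algo}[LFR]\label{alg:two}
Call $\beta/2,\beta/4,\ldots$ the \emph{levels}. For each level $s\ge\min_i\eps_i$, in increasing order:
\begin{enumerate}
\item Take the points with $\eps_i\le s$ that have not yet been kept. Put $q_i=Q(\alpha+s;G_{X_i})$ and list the points by decreasing $q_i$, breaking ties by i.i.d.\ uniform labels.
\item Run Algorithm~\ref{alg:one} afresh on this list, with the groups restricted to it, $b_i=\one\{V_i>q_i\}$, $\mu=\beta-s/2$ and $\lambda_T=s/16$.
\item Give each kept point the widening $\hat s_i=s$ and the threshold $\hat q_i=q_i$.
\end{enumerate}
A point that is never kept gets $\hat s_i=\beta$ and $\hat q_i=\infty$. Return $C(X_{n+1})=\{y:V(X_{n+1},y)\le\hat q_{n+1}\}$.
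\end{algo}

A score is read only after its threshold has been fixed. We can therefore stop when the test point is kept, and no search over $y$ is needed.

\begin{theorem}\label{thm:valid}
If $Z_1,\ldots,Z_{n+1}$ are exchangeable, then for every $B\in\mathcal B$ of positive probability,
\[
\bP\{Y_{n+1}\in C(X_{n+1})\mid X_{n+1}\in B\}\ge\alpha .
\]
\end{theorem}

\subsection{Choice of the starting level}
Packing numbers can be hard to compute. Any permutation-equivariant upper bounds computed from the features may replace them in \eqref{eq:eps}, with the same proofs. For marginal coverage we can avoid them altogether, by tuning the starting level in the way that LCP tunes $\tilde\alpha$.

Let $\mathcal B=\{\bX\}$. For $\sigma=\beta2^{-k}$, $0\le k\le\lceil\log_2N\rceil$, run Algorithm~\ref{alg:two} with every $\eps_i$ replaced by $\sigma$. The test score enters such a run only through the bit $b_{n+1}$, if that bit is read. Call $\sigma$ \emph{safe} if the completed run makes at most $\beta N$ errors for both values of this bit. The value $\sigma=\beta$ is always safe. Report the largest test widening, and its threshold, over all $\sigma$ up to the smallest safe one. This takes polynomial time given $\rho$ and the quantiles of the $G_{X_i}$.

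\begin{proposition}\label{prop:tune}
The tuned procedure satisfies \eqref{eq:goal} under exchangeability. It also satisfies Theorem~\ref{thm:local} below, with $\eps_{n+1}$ given by \eqref{eq:eps} and with failure probability $\delta\lceil\log_2N\rceil$ in place of $\delta$.
\end{proposition}

\section{Local behavior of LFR}
Let the data be i.i.d., and fix a version $F_x$ of the distribution function of the score given $X=x$. The misfit around $x$ is
\[
\Delta(x)=\sup_{x'\in\bX}\ \sup_{v}\ \{G_x(v)-F_{x'}(v)-\rho(x,x')\}_+ .
\]
In the graph case, it involves only the neighbors of $x$.

\medskip\noindent{\bf Pointwise accuracy.}

\begin{theorem}\label{thm:local}
Condition on all features, with $X_{n+1}=x$. With probability at least $1-\delta$,
\[
\hat s_{n+1}\le\max\{4\Delta(x),\,2\eps_{n+1}\}.
\]
If $F_x$ is continuous, then on the same event the realized conditional coverage satisfies
\[
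|F_x(\hat q_{n+1})-\alpha|\le\|G_x-F_x\|_\infty+\max\{4\Delta(x),\,2\eps_{n+1}\}.
\]
\end{theorem}

Suppose that $\|F_{x'}-F_x\|_\infty\le\rho(x,x')$ for all $x'$. This is Assumption 5.1(i) of \citet{guan}, imposed at one point only. Then $\Delta(x)\le\|G_x-F_x\|_\infty$, so the coverage error is at most $5\|G_x-F_x\|_\infty+2\eps_{n+1}$. Thus the pointwise accuracy of any estimator survives recalibration, up to this remainder, however poor the estimator is elsewhere. For local empirical distributions we obtain the following.

\begin{corollary}\label{cor:local}
In the graph case, let $G_x$ be the empirical distribution of the scores of the $K(x)$ neighbors of $x$ in an independent i.i.d.\ sample, and arbitrary if $K(x)=0$. Let $\omega(x)$ be the supremum of $\|F_{x'}-F_x\|_\infty$ over neighbors $x'$ of $x$, and suppose that $F_x$ is continuous. Given $X_1,\ldots,X_n$, $X_{n+1}=x$ and the value $K(x)\ge1$, with probability at least $1-2\delta$,
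\[
|F_x(\hat q_{n+1})-\alpha|\le9\,\omega(x)+5\sqrt{\frac{\log(2/\delta)}{2K(x)}}+40\max_{T\ni n+1}\sqrt{\frac{a_0(T)L}{|T|}} .
\]
\end{corollary}

\noindent{\bf Necessity of the remainder.}
For a nonempty $B\subseteq\bX$, let $a_r(B)$ be the supremum of the sizes of its subsets with all pairwise dissimilarities greater than $r$. Set
\[
\eps^*(B,k)=\min\Big\{1,\ \inf_{r\ge0}\max\big\{r,\sqrt{a_r(B)\ell/k}\big\}\Big\}.
\]
Take $V(x,y)=y$ and let every $G_x$ be uniform on $[0,1]$. Define the widening of an arbitrary prediction set $C(x)$ as the Lebesgue measure of $C(x)\cap(\alpha,1]$. For LFR this equals $\hat s_{n+1}$.

\begin{theorem}\label{thm:minimax}
Fix a nonempty measurable $B$ and $p\in(0,1]$, with $p=1$ if $B=\bX$. Consider any procedure, possibly randomized, based on $n$ i.i.d.\ observations. Suppose that for every distribution with $\bP(X\in B)=p$:
\begin{enumerate}
\item[(a)] its coverage given $X_{n+1}\in B$ is at least $\alpha$;
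\item[(b)] at each $x\in B$ with $\Delta(x)=0$, its widening exceeds $\eps$ with probability at most $\delta$.
\end{enumerate}
Then $\eps\ge\frac{\alpha\beta}{4}\eps^*(B,np)-\frac12\delta^{1/3}$.
\end{theorem}

Take $\mathcal B=\{\bX\}$, $n\ge2$ and $\delta\le n^{-2}$. Then $L\le2\ell$, so LFR satisfies (a) and (b) with $\eps=57\,\eps^*(\bX,n)$. Also $\eps^*(\bX,n)\ge n^{-1/2}$, so $\delta^{1/3}\le n^{-1/6}\eps^*(\bX,n)$. Hence, for every symmetric dissimilarity and all $n\ge n_0(\alpha)$, the smallest achievable $\eps$ lies between
\[
\tfrac{\alpha\beta}{8}\,\eps^*(\bX,n)\qquad\text{and}\qquad57\,\eps^*(\bX,n).
\]
For a graph on $\bX$ with independence number $a$, we have $\eps^*(\bX,n)=\min\{1,\sqrt{a\log(1/\delta)/n}\}$.

\section{Comparison with LCP and cell-based calibration}
In both examples we take $\mathcal B=\{\bX\}$ and $\delta=n^{-2}$. We apply Corollary~\ref{cor:local} with an independent sample of size $n$.

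\begin{example}[Interference in LCP]
In Proposition~\ref{prop:lcp}, the independence number of the sample is at most $3$ and $\omega(10)=0$. LFR has marginal coverage at least $\alpha$, and its coverage error at $x=10$ is $O(\sqrt{\log n/n})$ with high probability. The error of LCP at this point does not tend to zero.
\end{example}

\begin{example}[High-dimensional features]
Let $X$ be uniform on the unit sphere, and let the neighborhoods be caps of probability $N^{-1/2}$. For fixed $N$, as $d\to\infty$, the sample graph converges in total variation to the Erd\H{o}s--R\'enyi graph with edge probability $N^{-1/2}$ \citep{devroye}. Let $d$ grow fast enough with $N$ for this distance to vanish.

In the latter graph, the expected number of cliques of size $6$ is at most $N^{6-15/2}$. The expected number of independent sets of size $k=\lceil2\sqrt N\log N\rceil+1$ is at most $1/k!$. Thus, with probability tending to one, a cell of mutual neighbors contains at most five points. For $\alpha>4/5$, the usual conformal quantile within any such cell, fixed or random, is infinite. Doubling the Euclidean radius does not help, since the neighborhood then becomes the whole sphere. In contrast, LFR has coverage error at most $9\omega(x)+O(N^{-1/4}\log N)$ with probability tending to one. The remainder is within a logarithm of the sampling error of a quantile of $\sqrt N$ neighbors.
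\end{example}

\section{Discussion}
Coverage corrections can be kept local without dividing the data into cells. Their cost is the amount of miscoverage that can be arranged so that the affected points see little evidence of it, and $\Psi$ measures this amount. When $\rho$ satisfies the triangle inequality, packings and partitions differ only by a factor of two in $r$. The gain over cell-based methods is therefore largest for hard neighborhoods in high dimensions and for networks.

The results have limits. The comparison with non-sequential rules leaves a logarithmic gap, which we have not closed. Optimality for each fixed design is proved for the keep-or-defer problem. For LFR, where overcoverage at one point may offset undercoverage at another, the lower bound is a worst case over feature distributions. Our procedure only widens intervals, and it is rerun for each test feature. We have not optimized the constants or studied its numerical performance.

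\appendix
\section{Supplemental lemmas}\label{app:lem}
We repeatedly use the inequality
\begin{equation}\label{eq:scale}
(c\eta-\rho)_+\le c(\eta-\rho)_+\qquad(0\le c\le1,\ \rho\ge0),
\end{equation}
and the fact that decreasing coordinates of a feasible vector preserves feasibility.

\begin{lemma}\label{lem:psi}
$\Psi_t(T)$ is nondecreasing in $T$ and $t$, satisfies $\Psi_{t'}\le\sqrt{t'/t}\,\Psi_t$ for $t'\ge t$, and satisfies \eqref{eq:pack}.
\end{lemma}
\begin{proof}
Monotonicity is clear, and the second claim follows from \eqref{eq:scale}. The vector equal to $\min\{1,\sqrt{t/|T|}\}$ on $T$ is $t$-feasible, which gives the lower bound in \eqref{eq:pack}.

For the upper bound, let $\eta$ be $t$-feasible and supported in $T$. Select the last index $i$ of its support. Remove $i$ together with all remaining $j<i$ with $\rho_{ij}\le r$, and repeat until the support is exhausted. By feasibility at $i$, the indices removed in one round have $\sum(\eta_j-r)_+^2\le t+1$. Any two selected indices $j<i$ have $\rho_{ij}>r$, so there are at most $a_r(T)$ rounds. Thus $\sum_j(\eta_j-r)_+^2\le(t+1)a_r(T)$. The Cauchy--Schwarz inequality finishes the proof.
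\end{proof}

\begin{lemma}\label{lem:core}
Run Algorithm~\ref{alg:one} with any $\mu$ and any stakes.
\begin{enumerate}
\item[(i)] If $b_1,\ldots,b_{i-1}$ are independent with $\bP(b_j=1)\le\mu+\rho_{ij}$, then $\bP(k_i=0)\le\delta$.
\item[(ii)] Suppose that the number of points plus the number of groups is at most $\delta e^L$. For every $b$ and every $T\in\mT$, the set $S=\{i\in T:k_i=1\}$ satisfies
\[
\sum_{i\in S}(b_i-\mu)\le2\Psi_L(S)+L/\lambda_T+\lambda_T|S| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All accounts stay positive, because $|z_j|\le1$ and $u_{ij},\lambda_T\le1/2$.

(i) We show that $e^{A_i}/W_i$ is a supermartingale over the steps $j<i$. Both $k_j$ and $u=u_{ij}$ are determined by $b_1,\ldots,b_{j-1}$, and the ratio changes only if $k_j=1$ and $u>0$. In that case put $\mu'=\mu+\rho_{ij}$, so that $\mu'<\mu+\eta_j\le1$ and $z_j=b_j-\mu'-2u$. The ratio is multiplied by
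\[
\frac{e^{u^2}}{1+2u^2-u(b_j-\mu')}=\frac{e^{u^2}}{1+2u^2}\cdot\frac1{1-y},\qquad y=\frac{u(b_j-\mu')}{1+2u^2}.
\]
This factor increases with $b_j$, so its mean is largest when $\bP(b_j=1)=\mu'$. Then $\bE y=0$ and $\bE y^2\le u^2/4$. As $y\le1/2$, we have $1/(1-y)\le1+y+2y^2$. The conditional mean of the factor is therefore at most
\[
\frac{e^{u^2}(1+u^2/2)}{1+2u^2}\le\frac{e^{3u^2/2}}{1+2u^2}\le1 .
\]
The last step uses convexity in $u^2\in[0,1/4]$ and $e^{3/8}<3/2$. The ratio starts at $1$, and $k_i=0$ means that it exceeds $1/\delta$ at step $i$. Markov's inequality gives (i).

(ii) At a kept point $j$, the total $\sum_TM_T+\sum_iW_i$ changes by
\[
z_j\Big(\sum_{T\ni j}\lambda_TM_T-\sum_{i>j}u_{ij}W_i\Big).
\]
The left side of \eqref{eq:price} is continuous and vanishes at $\eta=0$. If \eqref{eq:price} has a solution, equality therefore holds at $\eta_j$ and the change is zero. Otherwise the bracket is positive and $z_j=b_j-1\le0$. So the total never increases, and every account is at most $\delta e^L$ at all times.

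A kept point $i$ thus has $e^{A_i}\le W_i/\delta\le e^L$. By \eqref{eq:scale},
\[
\sum_{j<i,\ k_j=1}(\eta_j/2-\rho_{ij})_+^2\le A_i\le L .
\]
Hence the vector equal to $\eta_j/2$ on $S$ and zero elsewhere is $L$-feasible, and $\sum_{j\in S}\eta_j\le2\Psi_L(S)$. Next, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, so the final value of $M_T$ satisfies
\[
L\ge\log M_T\ge\lambda_T\sum_{j\in S}z_j-\lambda_T^2|S| .
\]
Since $b_j-\mu=z_j+\eta_j$, the two bounds together give (ii).
\end{proof}

\begin{lemma}\label{lem:chi}
Let $P=\bigotimes_jP_j$ and $P'=\bigotimes_jP'_j$, with $\sum_j\chi^2(P_j\|P_j')\le c\,\ell$. If $P'(E)\le\delta$, then $P(E)\le\delta^{(1-c)/2}$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $P(E)^2\le P'(E)\prod_j\{1+\chi^2(P_j\|P_j')\}\le\delta e^{c\ell}$. Auxiliary randomness is a further factor with zero divergence.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}
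\subsection{Proof of Proposition \ref{prop:lcp}}
Let $R_i$ be the mass strictly below $V_i$ in the local empirical distribution at $X_i$. Then $V_i$ is at most the local $t$-quantile exactly when $R_i<t$. By the definition of $\tilde\alpha$ in \citet[Theorem 2.1]{guan}, LCP covers exactly when $R_{n+1}$ is at most the $\lceil\alpha(n+1)\rceil$th smallest of the $R_i$; see also \citet{hore}.

By the Glivenko--Cantelli theorem, the $R_i$ converge uniformly to their population versions. These are uniform on $(0,1)$ at $x=10$, on $(0,\alpha/(1+\beta))$ at $x=0$, and on $(\alpha,1)$ at $x=\pm1$. For $\alpha\le t\le1$, the population rank exceeds $t$ with probability
\[
\frac{1-t}2+\frac{\beta}{1+\beta}\cdot\frac{1-t}{\beta}=(1-t)\frac{3+\beta}{2(1+\beta)} .
\]
This equals $\beta$ at the unique $t>\alpha$ with $1-t=2\beta(1+\beta)/(3+\beta)$. The order statistic converges to this $t$, so the miscoverage at $x=10$ converges to $1-t$. \qed

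\subsection{Proof of Theorem \ref{thm:upper}}
Faithfulness is Lemma~\ref{lem:core}(i). If $|T|\le L$, then $\Psi_L(T)=|T|$ and the bound is trivial. Otherwise Lemma~\ref{lem:core}(ii) bounds the sum by $2\Psi_L(T)+\frac52\sqrt{L|T|}$, and $\sqrt{L|T|}\le\Psi_L(T)$ by \eqref{eq:pack}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $J_i$ be the set of indices that $k_i$ may use: $\{j:j<i\}$ in part (i), and $\{j:j\ne i\}$ in part (ii). We first prove the following claim. If $\eta\in[0,1]^N$ is supported in $T$ and
\begin{equation}\label{eq:hide}
\sum_{j\in J_i}(\eta_j-\rho_{ij})_+^2\le4\ell\qquad\text{whenever }\eta_i>0,
\end{equation}
then $\mE(T)\ge\frac{\alpha\beta}4\sum_i\eta_i$.

Put $\kappa=\alpha\beta/2$. Under $P$, let the $b_j$ be independent with means $\beta+\kappa\eta_j$. Fix $i$ with $\eta_i>0$. Under $P'$, let them be independent with means $\beta+\min\{\kappa\eta_j,\rho_{ij}\}$. The model is right around $i$ under $P'$, so $P'(k_i=0)\le\delta$. Each $b_j$ has variance at least $\alpha\beta/2$ under $P'$. By \eqref{eq:scale},
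\[
\chi^2(P_j\|P_j')\le\frac{2(\kappa\eta_j-\rho_{ij})_+^2}{\alpha\beta}\le\frac18(\eta_j-\rho_{ij})_+^2 .
\]
Lemma~\ref{lem:chi}, applied to the coordinates in $J_i$ with $c=1/2$, gives $P(k_i=0)\le\delta^{1/4}\le1/2$. Since $k_i$ and $b_i$ are independent under $P$,
\[
\mE(T)\ge\bE_P\sum_{i\in T}k_i(b_i-\beta)=\sum_{i\in T}P(k_i=1)\,\kappa\eta_i\ge\frac\kappa2\sum_i\eta_i .
\]
This proves the claim. Part (i) follows by taking a maximizer $\eta$ for $\Psi=\Psi_\ell(T)$.

For (ii), start from the same maximizer. We have $\Psi\ge1$, so its coordinates of size at most $1/(2|T|)$ contribute at most $\Psi/2$. The others lie in $m=\lceil\log_2(2|T|)\rceil$ dyadic intervals. Hence there are $u>0$ and $S\subseteq T$ with $u<\eta_i\le2u$ on $S$ and $u|S|\ge\Psi/(4m)$. By symmetry and feasibility,
\[
\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}(u-\rho_{ij})_+^2=2\sum_{i\in S}\ \sum_{j\in S,\,j<i}(u-\rho_{ij})_+^2\le2\ell|S| .
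\]
The inner sum on the left is therefore at most $4\ell$ on a set $S'\subseteq S$ with $|S'|\ge|S|/2$. The vector $u\one_{S'}$ satisfies \eqref{eq:hide} and has sum at least $\Psi/(8m)$. The claim gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:valid}}
Run Algorithm~\ref{alg:two} to completion on all $N$ points. We show that, whatever bits are read, each $T\in\mT$ contains at most $\beta|T|$ errors. Points that are never kept make no errors. If $\eps_T>\beta/2$, no member of $T$ is kept, so assume $\eps_T\le\beta/2$.

Let $r$ attain the minimum in \eqref{eq:eps}, and put $a=a_r(T)$. Then $r\le\eps_T/20$ and $aL\le\eps_T^2|T|/400$. By symmetry of $\rho$, the number $a$ does not depend on the order of the points. Let $S_s$ be the set of members of $T$ kept at level $s$. It is empty unless $s\ge\eps_T$. For such $s$, Lemma~\ref{lem:core}(ii) and \eqref{eq:pack} bound the number of errors in $S_s$ by
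\[
\Big(\beta-\frac s2\Big)|S_s|+2r|S_s|+2\sqrt{(L+1)a|S_s|}+\frac{16L}s+\frac{s|S_s|}{16}.
\]
Use $2r\le s/8$, together with
\[
2\sqrt{(L+1)a|S_s|}\le\frac{s|S_s|}{16}+\frac{16(L+1)a}s
\]
and $a,L\ge1$. The bound becomes $(\beta-s/4)|S_s|+48aL/s$. The sets $S_s$ are disjoint, and $\sum_{s\ge\eps_T}1/s\le2/\eps_T$. So the number of errors in $T$ is at most
\[
\Big(\beta-\frac{\eps_T}4\Big)|T|+\frac{96\,aL}{\eps_T}\le\beta|T| .
\]

We have shown that $\sum_i\one\{X_i\in B\}(\one\{V_i>\hat q_i\}-\beta)\le0$ for every $B\in\mathcal B$. The completed procedure is equivariant under permutations of the points with their labels. By exchangeability, the $N$ summands have the same expectation. The summand with $i=n+1$ therefore has nonpositive expectation. \qed

\subsection{Proof of Theorem \ref{thm:local}}
Condition also on the labels, and put $\gamma=\max\{2\Delta(x),\eps_{n+1}\}$. If $\gamma>\beta/2$, then $\hat s_{n+1}\le\beta<2\gamma$. Otherwise let $s$ be the smallest level with $s\ge\gamma$, so that $s<2\gamma$. It suffices to show that the test point is deferred at level $s$ with probability at most $\delta$.

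Let $U$ be the set of points not kept before level $s$, and suppose that it contains the test point. No score in $U$ has been read. For each fixed set $U_0$, the event $\{U=U_0\}$ is therefore determined by the scores outside $U_0$. Given $U$, the calibration scores in $U$ are thus still independent with distributions $F_{X_j}$, and the list at level $s$ is fixed.

If $j$ precedes the test point in this list, then $q_j\ge q_{n+1}$. Consequently
\begin{align*}
\bP(b_j=1\mid U)&\le1-F_{X_j}(q_{n+1})\le1-G_x(q_{n+1})+\Delta(x)+\rho(x,X_j)\\
&\le\beta-s/2+\rho(x,X_j).
\end{align*}
Lemma~\ref{lem:core}(i) bounds the deferral probability by $\delta$.

For the second claim, let $0<u<1$ and $q=Q(u;G_x)$. Then $G_x(q-)\le u\le G_x(q)$, so continuity of $F_x$ gives $|F_x(q)-u|\le\|G_x-F_x\|_\infty$. Take $u=\alpha+\hat s_{n+1}$. In the remaining case $\hat s_{n+1}=\beta$, we have $F_x(\hat q_{n+1})=1=\alpha+\hat s_{n+1}$. \qed

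\subsection{Proof of Proposition \ref{prop:tune}}
Use the same labels in all runs. Let $\hat\sigma$ be the smallest starting value whose run on the true $N$ scores makes at most $\beta N$ errors. This choice is symmetric in the points. By exchangeability, the test point is an error in run $\hat\sigma$ with probability at most $\beta$. The smallest safe value is at least $\hat\sigma$, so the reported threshold is at least that of run $\hat\sigma$. This proves \eqref{eq:goal}.

Let $\gamma$ and $s$ be as in the preceding proof; the case $\gamma>\beta/2$ is again trivial. Since $s\ge\eps_{n+1}\ge1/N$, the level $s$ is one of the starting values. It is safe, because the count in the proof of Theorem~\ref{thm:valid} holds for arbitrary bits. So only runs with $\sigma\le s$ are used. There are at most $\lceil\log_2N\rceil$ of them, and each defers the test point at level $s$ with probability at most $\delta$. A union bound completes the proof. \qed

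\subsection{Proof of Corollary \ref{cor:local}}
Given $K(x)$, the scores defining $G_x$ are i.i.d.\ from a mixture $\bar F$ of the $F_{x'}$ over neighbors $x'$ of $x$. Thus $\|\bar F-F_x\|_\infty\le\omega(x)$. Let $D=\|G_x-\bar F\|_\infty$. The inequality of \citet{massart} states that $\bP(D>t\mid K(x))\le2e^{-2K(x)t^2}$. So $D\le\sqrt{\log(2/\delta)/(2K(x))}$ with probability at least $1-\delta$. We also have $\|G_x-F_x\|_\infty\le D+\omega(x)$ and $\Delta(x)\le D+2\omega(x)$. Apply Theorem~\ref{thm:local}, and take $r=0$ in \eqref{eq:eps}. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
Fix $0<r<\eps^*(B,np)$. Then $a_r(B)\ge npr^2/\ell$. Choose $a=\lceil npr^2/\ell\rceil$ points $x_1,\ldots,x_a\in B$ with pairwise dissimilarities greater than $r$. Give each of them mass $p/a$, and put any remaining mass outside $B$.

Let $\eta=\alpha\beta r/2$. Let $F^\eta$ have density $1-\eta/\alpha$ on $[0,\alpha]$ and $1+\eta/\beta\le2$ on $(\alpha,1]$. Its Kolmogorov distance from the uniform distribution is $\eta$, and its $\chi^2$-divergence from it is $\eta^2/(\alpha\beta)$. Under $P$, let the response have distribution $F^\eta$ at every $x_k$ and be uniform elsewhere. Let $P^{(k)}$ be the same, except that the response at $x_k$ is uniform.

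Since $\eta<r$, we have $\Delta(x_k)=0$ under $P^{(k)}$. By (b), the widening at $x_k$ exceeds $\eps$ with probability at most $\delta$ under $P^{(k)}$. Moreover,
\[
n\,\chi^2(P\|P^{(k)})=\frac{np\,\eta^2}{a\,\alpha\beta}\le\frac{\alpha\beta\,\ell}{4}\le\frac{\ell}{16}.
\]
By Lemma~\ref{lem:chi}, the same event has probability at most $\delta^{15/32}\le\delta^{1/3}$ under $P$. Outside this event, $C(x_k)$ has $F^\eta$-probability at most $\alpha-\eta+2\eps$. Averaging over $k$ and using (a) gives
\[
\alpha\le\alpha-\eta+2\eps+\delta^{1/3}.
\]
Thus $\eps\ge\alpha\beta r/4-\delta^{1/3}/2$. Let $r$ increase to $\eps^*(B,np)$. \qed

\end{document}
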